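# Efficient Equilibrium Computation in Polyhedral Games from Best Responses Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equilibrium computation in $n$-player games with $d$-dimensional polyhedral, or more generally convex, strategy sets, when the only access to the game is a best-response oracle in the literal sense. The oracle receives a belief over strategies found so far and returns a strategy. Payoffs, gradients and the strategy sets stay hidden.

We give a randomized algorithm that finds an $\epsilon$-coarse correlated equilibrium with $\mathrm{poly}(n,d,\log(1/\epsilon))$ oracle calls and arithmetic operations, provided that beliefs may correlate the opponents. The bound does not involve the number of pure strategies, the facial distance, or any condition number. The main tool evaluates the envelope formula to high precision, for all payoffs consistent with the answers at once, even when best responses change exponentially often along a segment of beliefs.

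We also prove two lower bounds for algorithms whose beliefs and output are built from the strategies found. If beliefs must be independent across opponents, three-player games need $2^{\Omega(d)}$ calls at constant accuracy. Linear correlated equilibria need $\Omega(1/\sqrt\epsilon)$ calls, already for two players in dimension two.

## 1 Introduction

Best responding is among the oldest ways of learning in games. In fictitious play (Brown, 1951), each agent repeatedly optimizes against a belief formed from earlier play. The procedure reads no payoff and needs no description of the strategy sets. It converges in two-player zero-sum games (Robinson, 1951), but can be extremely slow (Daskalakis and Pan, 2014).

Chakrabarti, Farina and Kroer (2023) asked how quickly agents with a best-response oracle can reach a Nash equilibrium of a zero-sum game, or a coarse correlated equilibrium (CCE) of a multiplayer game. For polyhedral games, which include normal-form and extensive-form games, their algorithm AFW-ROMD needs $\tilde O(1/\epsilon)$ and $\tilde O(1/\epsilon^{4/3})$ calls respectively. Both bounds depend on the facial distance of the strategy polytopes.

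They identify best responses with a *linear minimization oracle* (LMO). Their agents observe loss vectors and submit objectives that include the gradient of a regularizer. Such an objective need not be the loss against any belief, so this access is stronger than what fictitious play uses.

We take up their question for the literal oracle, where there are three obstacles.

- The payoffs have up to $nd^n$ parameters, so we cannot search over all games.
- A player may have exponentially many pure strategies, so we cannot compare them in pairs.
- Payoffs are not identifiable. If a player makes two unrelated decisions, her best responses never reveal which has the higher stakes.

We show that a polynomial number of calls nevertheless gives exponentially small error. Table 1 compares the known guarantees.

| Method | Payoffs observed | Access to strategies | Cost of an $\epsilon$-CCE |
|---|---|---|---|
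| AFW-ROMD (Chakrabarti et al., 2023) | loss vectors | LMO | $\tilde O(\epsilon^{-4/3})$, depends on facial distance |
| Ellipsoid against hope (Papadimitriou and Roughgarden, 2008; Daskalakis et al., 2025) | loss vectors | list or separation oracle | $\mathrm{poly}(n,d,\log\frac1\epsilon)$ |
| Sampled fictitious play (Li and Tewari, 2018) | none | best responses | $\tilde O(nM^4/\epsilon^2)$ |
| Cutting planes over payoffs (Bei et al., 2013; Alanqary et al., 2026) | none | list and observed deviations | polynomial in the number of payoff parameters |
| **This paper** | **none** | **best responses** | $\mathrm{poly}(n,d,\log\frac1\epsilon)$ |

*Table 1: $M$ is the number of pure strategies per player, which can be exponential in $d$.*

### 1.1 Contributions

Our algorithm starts from one strategy profile. It forms beliefs only over that profile's strategies, strategies that the oracle has returned, and their mixtures.

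**Theorem 1** (Informal; full version in Theorem 3). *Using best responses to correlated beliefs and no other access to the game, a randomized algorithm computes an $\epsilon$-CCE with $\mathrm{poly}(n,d,\log(1/\epsilon))$ oracle calls and real arithmetic operations. The oracle may break ties adversarially and make errors polynomially small in $\epsilon/(nd)$.*

In two-player zero-sum games this gives a Nash equilibrium with duality gap at most $2\epsilon$. It also gives self-play dynamics with polylogarithmic regret for players who have exact oracles, observe one another's strategies and share random bits (Corollary 1). The polynomial has high degree, and we make no claim of practicality.

Correlated beliefs cannot be dropped, and the solution concept cannot be strengthened to linear correlated equilibrium.

**Theorem 2** (Informal; full versions in Theorems 4 and 5). *Consider algorithms whose beliefs and output are built from the strategies found so far. With independent beliefs, a constant-accuracy CCE of a three-player polyhedral game requires $2^{\Omega(d)}$ calls. With arbitrary beliefs, an $\epsilon$-linear correlated equilibrium requires $\Omega(1/\sqrt\epsilon)$ calls. Both bounds hold even if loss vectors are observed.*

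Neither lower bound holds when loss vectors and an LMO are available (Kalai and Vempala, 2005; Daskalakis et al., 2025). The two kinds of oracle are therefore not interchangeable.

The algorithm measures all losses in units of the unknown losses at a few *anchor* beliefs. To measure the loss at a new profile, we add that profile with a tiny weight to a segment between two anchors and observe where the best responses change. The envelope formula turns these observations into a known linear function of the anchor losses. This leaves polynomially many unknowns, which we handle by cutting planes.

The measurement is valid when the new loss lies approximately in the span of earlier ones. We cannot observe this condition, but it holds throughout at least one of polynomially many epochs. A final minimax step combines the epochs without identifying the good one.

### 1.2 Related Work

**Best responses with payoffs.** Double Oracle (McMahan et al., 2003) and its successors (Lanctot et al., 2017; Marris et al., 2021) grow a population of strategies by best responses and read the payoffs within it. Our lower bounds apply to this form of access. With full loss vectors, individual regret in self-play can now be kept constant in finite games (Liu et al., 2026). Our regret bound is larger but uses no payoff feedback.

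**Best responses without payoffs.** Li and Tewari (2018) show that responding to a random subsample of the history has regret $\tilde O(M^2\sqrt T)$. Goldberg and Marmolejo-Cossío (2018) compute well-supported Nash equilibria from best-response queries. Their bound is polynomial in $\log(1/\epsilon)$ for bimatrix games in which one player has a constant number of actions, and exponential for many players.

The closest works are Bei et al. (2013) and Alanqary et al. (2026). They run cutting-plane methods over the unknown payoffs, solve each hypothesized game, and cut with an observed deviation. We use the same scheme, but we construct a small parameter space instead of assuming one.

**Techniques.** The envelope formula is classical (Myerson, 1981; Milgrom and Segal, 2002). Babaioff et al. (2015) estimate it by sampling, which gives only polynomial precision. We combine it with bisection and a constructive Carathéodory argument in the style of Grötschel et al. (1988). Lemma 4 is a continuous form of the isolation lemma (Mulmuley et al., 1987). Lemma 5 follows Hart and Schmeidler (1989) and Papadimitriou and Roughgarden (2008), with updates modeled on Yamnitsky and Levin (1982). The determinant counting in Lemma 2 is standard (e.g., Abbasi-Yadkori et al., 2011).

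## 2 Notation and Preliminaries

We count arithmetic operations on real numbers, including comparisons, square roots and uniform sampling from $[0,1]$. All measures are nonnegative and finitely supported. We write $|q|$ for the mass of $q$ and $\mathbb 1_x$ for the unit mass at $x$.

### 2.1 Game-Theoretic Notions

Player $i\in\{1,\dots,n\}$ chooses $x_i$ from a compact convex set $\mathcal X_i\subset\mathbb R^d$. The game is *polyhedral* if these sets are polytopes. At the profile $x=(x_1,\dots,x_n)$, player $i$ loses $\langle\ell_i(x),x_i\rangle$. The loss vector $\ell_i(x)$ does not depend on $x_i$ and is affine in each other $x_j$. A profile thus represents independent randomization. Extensive-form games of perfect recall are covered by the sequence form.

We normalize $\|x_i\|_1\le1$ and $\|\ell_i(x)\|_\infty\le1$. Other bounds enter our algorithm's cost only through logarithms. For a measure $q$ on profiles, let $\ell_i(q)=\sum_xq(x)\ell_i(x)$. Other maps on profiles are extended to measures in the same way.

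**Definition 1.** A distribution $\mu$ on profiles is an *$\epsilon$-CCE* if
$$\mathbb E_{x\sim\mu}\langle\ell_i(x),x_i-y\rangle\le\epsilon\qquad\text{for all }i\text{ and }y\in\mathcal X_i.$$
It is an *$\epsilon$-linear correlated equilibrium* if the same holds with $y$ replaced by $A(x_i)$, for every affine map $A:\mathcal X_i\to\mathcal X_i$.

In a two-player zero-sum game, the mean strategies of an $\epsilon$-CCE have duality gap at most $2\epsilon$.

### 2.2 The Best-Response Model

**Definition 2.** The algorithm is given one profile $x^{(0)}$. A strategy of player $i$ is *discovered* if it lies in the convex hull of $x_i^{(0)}$ and the answers received for $i$. A *belief* is a distribution on profiles of discovered strategies. It is *independent* if it is a single profile.

On a query $(i,q)$, where $q$ is a belief, an oracle of accuracy $\delta_0$ returns a vector $a\in\mathcal X_i$ with
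$$\langle\ell_i(q),a\rangle\le\min_{y\in\mathcal X_i}\langle\ell_i(q),y\rangle+\delta_0.$$
Subject to this, the answer may depend arbitrarily on the history. The algorithm's output must be a belief.

It is convenient to submit measures of mass in $[1,3]$, which are normalized before the call. With $\delta=3\delta_0$, each answer is then $\delta$-optimal for the unnormalized measure.

A *loss table* $L$ for a player assigns a vector in $[-1,1]^d$ to each profile under consideration. It is *consistent* if
$$\langle L(q),a-y\rangle\le\delta \tag{1}$$
whenever $a$ is that player's answer to $q$ and $y$ is any of her answers. The true table is consistent.

### 2.3 Cutting Planes with Certificates

We use the ellipsoid method in the following form.

**Lemma 1** (Nemirovski, Onn and Rothblum, 2010). *Let $W$ be a $k$-dimensional polytope given by explicit constraints. Suppose that, within its affine hull, it contains a ball of radius $r_0$ and lies in a given ball of radius $R_0$. There is a deterministic procedure that proposes points $w_t\in W$ and receives after each an arbitrary vector $F_t$ with $\|F_t\|_2\le B_0$. After $O(k^2\log(2+kB_0R_0^2/(r_0\gamma)))$ proposals, it returns convex weights $\lambda_t$ such that*
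$$\sum_t\lambda_t\langle F_t,w_t-w\rangle\le\gamma\qquad\text{for all }w\in W.$$
*Its arithmetic cost is polynomial in this bound and the size of the description of $W$.*

### 2.4 Approximate Spans

Fix $r>0$. For $u_1,\dots,u_k\in\mathbb R^d$, let $\Sigma=r^2I+\sum_ju_ju_j^\top$. We say that this list *covers* $u$ if $u^\top\Sigma^{-1}u\le1$.

**Lemma 2.** *If $u$ is covered, then $u=\sum_jc_ju_j+e$ with $c_j=u_j^\top\Sigma^{-1}u\in[-1,1]$ and $\|e\|_2\le r$. Appending a vector never decreases $\det\Sigma$, and appending an uncovered vector at least doubles it. Moreover, $r^{2d}\le\det\Sigma\le(r^2+\sum_j\|u_j\|_2^2)^d$.*

For the first claim, take $e=r^2\Sigma^{-1}u$ and note that $\sum_jc_j^2+\|e\|_2^2/r^2=u^\top\Sigma^{-1}u$. The second is the matrix determinant lemma. The third follows by bounding the eigenvalues of $\Sigma$.

## 3 Tools for Best-Response Oracles

This section states three lemmas. Their proofs are in Appendix A.

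The envelope formula says that the optimal loss changes from $q$ to $q'$ by $\langle\ell(q')-\ell(q),\bar a\rangle$, where $\bar a$ is the average best response along the segment. There may be too many changes of best response to compute this average. We compute a substitute that works for every consistent table.

**Lemma 3** (Sparse envelope formula). *Let $K\ge2$ be a power of two with $\delta\le K^{-2}$. Fix a player and measures $q,q'$ of mass in $[1,3]$. With $\mathrm{poly}(d,\log K)$ queries and operations, one can obtain answers $a$ to $q$ and $a'$ to $q'$, and a vector $\bar a$ with $\|\bar a\|_1\le3K$, such that every consistent table $L$ satisfies*
$$\bigl|\langle L(q'),a'\rangle-\langle L(q),a\rangle-\langle L(q')-L(q),\bar a\rangle\bigr|\le22/K.$$

Next, a random reweighting of known profiles makes all near-best responses almost equivalent on those profiles.

**Lemma 4.** *Fix a player $i$, a measure $q$, a finite set $H$ of profiles, and $\rho,\zeta>0$. Let $\tilde q=q+\rho\sum_{b\in H}\xi_b\mathbb 1_b$, with the $\xi_b$ independent and uniform on $[0,1]$. Let $V$ be the set of $\zeta$-optimal responses to $\tilde q$. Then for each $b\in H$,*
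$$\mathbb E\max_{v,v'\in V}\langle\ell_i(b),v-v'\rangle\le4\sqrt{\zeta/\rho}.$$

Finally, we need a solver for known losses that stays within discovered strategies. It will be run on incorrect losses, so it must terminate whatever answers it receives.

**Lemma 5.** *Let $m=n(d+1)$, $G\ge1$, $\beta\in(0,1)$ and $0<\tau\le\beta/(72m^3)$. There is a deterministic procedure* Solve *with the following properties.*

1. *It receives a start profile and can evaluate arbitrary maps $\hat\ell_i$ from profiles to $[-G,G]^d$. Its queries may be answered by arbitrary points of the unit $\ell_1$ ball.*
2. *It evaluates only profiles made of start strategies and convex combinations of answers. Its queries and output are distributions on evaluated profiles.*
3. *After $\mathrm{poly}(m,\log(G/\tau))$ steps, it fails or outputs a distribution $\mu$.*
4. *Let $Y_i$ be a finite subset of the unit $\ell_1$ ball containing all answers for $i$. Suppose every answer $a$ to a query $(i,q)$ satisfies $\langle\hat\ell_i(q),a-y\rangle\le\tau$ for all $y\in Y_i$. Then the procedure does not fail, and $\mathbb E_\mu\langle\hat\ell_i(x),x_i-y\rangle\le2\beta$ for all $i$ and $y\in Y_i$.*

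## 4 Coarse Correlated Equilibria using Anchored Surrogate Losses

We now describe the algorithm. Proofs for this section are in Appendix B.

Let $\epsilon,p\in(0,1)$ be the accuracy and the failure probability. Let $Q$ be the least power of two above $(2nd/(\epsilon p))^C$, where $C$ is a large absolute constant. Put $\Lambda=\log_2Q$ and
$$\beta=\frac{\epsilon}{5n},\quad\tau=Q^{-1},\quad r=\rho=Q^{-3},\quad\kappa=Q^{-4},\quad\eta=Q^{-17},\quad K=Q^{20},\quad\delta=Q^{-40}.$$

**Perturbed queries.** The algorithm keeps a set of profiles called the *record*, initially $\{x^{(0)}\}$. It runs in epochs, and $H$ denotes the record at the start of the current epoch. A *perturbed query* at a belief $q$ submits the measure $\tilde q$ of Lemma 4, with fresh randomness.

**Anchors.** Each player has a list of *anchors* $(q_0,v_0),\dots,(q_k,v_k)$. Here $q_j$ is the measure submitted in a perturbed query of the current epoch, and $v_j$ is its answer. We omit the player's index. Let $u_j=v_j-v_0$, and define $\Sigma$ from $u_1,\dots,u_k$ as in Section 2.4. A strategy $y$ is *anchored* if this list covers $y-v_0$. Anchored strategies form a convex set containing $v_0$.

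A *hypothesis* $\Theta$ assigns a vector $\theta_j\in[-2,2]^d$ to every anchor of every player. It is a guess for the losses $\ell(q_j)$.

**Surrogate losses.** To *evaluate* a profile $x$, first add it to the record. For each player and each $j\ge1$, apply Lemma 3 to
$$q=q_0+\eta\mathbb 1_x,\qquad q'=q_j+\eta\mathbb 1_x,$$
and call the resulting vectors $a_j,a_j',\bar a_j$. Define
$$\phi_j^\Theta(x)=\frac{\langle\theta_0,a_j-\bar a_j\rangle+\langle\theta_j,\bar a_j-a_j'\rangle}{\eta},\qquad\hat\ell^\Theta(x)=\Sigma^{-1}\sum_{j=1}^k\phi_j^\Theta(x)\,u_j. \tag{2}$$
These are known linear functions of $\Theta$. They are stored until the anchors change. The number $\phi_j^\Theta(x)$ is our estimate of $\langle\ell(x),v_j-v_0\rangle$.

> **Algorithm 1.** Repeat Steps 1–3 for $9nd\Lambda+1$ epochs, then perform Step 4.
>
> 1. Set $H$ to the current record and discard all anchors. Obtain each player's anchor $(q_0,v_0)$ by a perturbed query at $\mathbb 1_{x^{(0)}}$.
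>
> 2. Run Lemma 1 on the box of hypotheses with $\gamma=\tau/4$. At each proposal $\Theta_t$, perform the following *trial*. It defines a linear function $f_t$, and we supply $F_t=-\nabla f_t$.
>
>    (a) Run Solve with losses $\hat\ell_i^{\Theta_t}$, starting from the players' strategies $v_0$ and answering its queries by perturbed queries. If it outputs $\mu$, make a perturbed query at $\mu$ for each player $i$, with answer $y_i$. Store the *candidate* $(\mu,y_1,\dots,y_n)$.
>
>    (b) Let $Y_i$ be the set of answers to player $i$'s perturbed queries in this trial. Suppose that one of these queries, at a belief $q$ with answer $a$, has $\langle\hat\ell_i^{\Theta_t}(q),y-a\rangle<-\tau$ for some $y\in Y_i$. Then the trial is a *refutation*, and $f_t(\Theta)=\langle\hat\ell_i^\Theta(q),y-a\rangle$.
>
>    (c) Otherwise, set $f_t(\Theta)=\sum_i\mathbb E_\mu\langle\hat\ell_i^\Theta(x),x_i-y_i\rangle$.
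>
> 3. Whenever a perturbed query in Step 2 returns a strategy that is not anchored, append the submitted measure and its answer as a new anchor. Then restart Step 2 immediately.
>
> 4. Output the mixture of candidates described below.

If a trial is not a refutation, Lemma 5 shows that Solve did not fail. So Step 2(c) is well defined, and in that case
$$f_t(\Theta_t)\le2n\beta. \tag{3}$$

**Selecting the output.** Let $\mathcal C_i$ be the set of consistent loss tables for player $i$, on the final record, that also satisfy
$$|\langle L_i(b),a_j-v_0\rangle|\le\kappa,\qquad|\langle L_i(b),a_j'-v_j\rangle|\le\kappa. \tag{4}$$
These constraints are imposed for every evaluation, every $j$, and every $b$ in the set $H$ of that evaluation's epoch. Then $\mathcal C=\prod_i\mathcal C_i$ is an explicit polytope. It contains the cube of radius $\delta/6$ about zero.

Each candidate defines a linear function on $\mathcal C$,
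$$R(L)=\sum_i\mathbb E_\mu\langle L_i(x),x_i-y_i\rangle.$$
Step 4 runs Lemma 1 on $\mathcal C$ with $\gamma=\beta$. At each proposal it picks a candidate with the least value of $R$, and supplies $-\nabla R$. It outputs the mixture of the picked distributions, with the weights $\lambda_t$.

The analysis has three parts.

**Lemma 6.** *Whatever the answers, Algorithm 1 takes $\mathrm{poly}(n,d,\Lambda)$ queries and operations. The numbers of queries, anchors and recorded profiles are each at most $Q$.*

**Lemma 7.** *With probability at least $1-p$, the true losses belong to $\mathcal C$.*

**Lemma 8.** *In every execution, and for every $L\in\mathcal C$, some candidate has $R(L)\le3n\beta$.*

Lemma 8 covers every table in $\mathcal C$, including tables chosen after the execution. This is what lets Step 4 succeed without knowing which candidate is good for the true game.

**Theorem 3.** *Consider any game as in Section 2.1, with a best-response oracle of accuracy $Q^{-40}/3$ that accepts correlated beliefs. With probability at least $1-p$, Algorithm 1 outputs an $\epsilon$-CCE. It always uses at most $\mathrm{poly}(n,d,\log(1/(\epsilon p)))$ oracle calls and arithmetic operations.*

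### 4.1 Self-Play

The state of Algorithm 1 depends only on its random choices and on the returned strategies. The players can therefore run it by watching one another play.

**Corollary 1.** *Suppose the players have exact best-response oracles, observe the strategy vectors played in each round, and share a source of randomness. There are dynamics in which no payoff is observed and the first $T$ rounds use $\mathrm{poly}(n,d,\log(T/p))$ oracle calls. If all players follow them, then with probability at least $1-p$, for all $i$ and $T$,*
$$\max_{y\in\mathcal X_i}\sum_{t=1}^T\langle\ell_i(x^{(t)}),x_i^{(t)}-y\rangle\le\mathrm{poly}(n,d,\log(T/p)).$$

## 5 Lower Bounds and Discussion

The next two theorems concern the model of Definition 2 with exact oracles. The algorithm may be randomized, may use unlimited computation, and may read loss vectors at discovered profiles for free. The proofs are in Appendix C.

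Classical multiplayer fictitious play responds to the product of the opponents' empirical averages. No choice of such independent beliefs gives an efficient algorithm.

**Theorem 4.** *There is an absolute constant $\epsilon>0$ with the following property. An algorithm that queries only independent beliefs, and finds an $\epsilon$-CCE of every three-player polyhedral game of dimension $d$ with probability at least $2/3$, needs $2^{\Omega(d)}$ queries in the worst case.*

The output in Theorem 4 may be correlated. The difficulty comes from a deviation that is never a best response to an independent belief over discovered strategies, but is profitable against every distribution that is easy to find.

**Theorem 5.** *For every integer $M\ge6$, there is a two-player polyhedral game with $d=2$ in which no algorithm making at most $M/6$ queries outputs an $\epsilon$-linear correlated equilibrium with $\epsilon<1/M^2$.*

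## 6 Conclusions

Best responses to correlated beliefs suffice to compute high-precision coarse correlated equilibria at polynomial cost, without payoffs or a description of the strategy sets. With independent beliefs, three players already force exponential cost in the same model. We leave open the optimal polynomial, whether randomization is necessary, and whether a rule as simple as fictitious play can achieve a comparable guarantee.

## A Best-Response Oracle Proofs

### Proof of Lemma 3

Query $q$ and $q'$ to obtain $a$ and $a'$. Put $\Delta=a'-a$ and $q(s)=(1-s)q+sq'$.

Given $w\in[-1,1]^d$, we bisect $[0,1]$. We maintain an interval $[s,s']$, with answers $b$ to $q(s)$ and $b'$ to $q(s')$, such that
$$\langle w,b'-b\rangle\ge(s'-s)\langle w,\Delta\rangle.$$
This holds initially. After a query at the midpoint, it holds for at least one half. After $\log_2K$ queries we have $s'=s+1/K$, and $u=K(b'-b)$ satisfies
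$$\langle w,u-\Delta\rangle\ge0,\qquad\|u\|_1\le2K.$$

Let $L$ be consistent, and put $D=L(q')-L(q)$. By (1),
$$\langle L(q(s)),u\rangle\ge-K\delta,\qquad\langle L(q(s))+D/K,u\rangle\le K\delta.$$
Since $K\delta\le1/K$, this gives
$$-\frac1K\le\langle L(q(s)),u\rangle\le\frac{1-\langle D,u\rangle}{K}. \tag{5}$$

Run Lemma 1 on $[-1,1]^d$ with $\gamma=1/K$. At the proposal $w_t$, find $(s_t,u_t)$ by bisection and supply $F_t=u_t-\Delta$. Let $\bar u=\sum_t\lambda_tu_t$. Since $\langle F_t,w_t\rangle\ge0$, the certificate gives $\langle\Delta-\bar u,w\rangle\le1/K$ on the whole cube. Hence $\|\bar u-\Delta\|_1\le1/K$ and $\|\bar u\|_1\le3$.

Average (5) with the weights $\lambda_t$. As $\|D\|_\infty\le6$, the quantity
$$E=\sum_t\lambda_t\langle L(q(s_t)),u_t\rangle$$
satisfies $|E|\le19/K$.

Define $\bar a=a+\sum_t\lambda_t(1-s_t)u_t$. This vector does not depend on $L$, and $\|\bar a\|_1\le3K$. Since $a'-\bar a=\Delta-\bar u+\sum_t\lambda_ts_tu_t$, the expression in the lemma equals
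$$\langle L(q),\bar a-a\rangle+\langle L(q'),a'-\bar a\rangle=E+\langle L(q'),\Delta-\bar u\rangle. \tag{6}$$
Its absolute value is at most $19/K+3/K$. ∎

### Proof of Lemma 4

Condition on all the random variables except $\xi_b$. Write $\tilde q=q^-+s\mathbb 1_b$, with $s$ uniform on $[0,\rho]$. The function
$$\psi(s)=\min_{y\in\mathcal X_i}\langle\ell_i(q^-)+s\ell_i(b),y\rangle$$
is 1-Lipschitz on $\mathbb R$. Let $w=\sqrt{\zeta\rho}$ and $D(s)=(\psi(s)-\psi(s-w))/w\in[-1,1]$.

Every $v\in V$ satisfies $\psi(s\pm w)\le\psi(s)+\zeta\pm w\langle\ell_i(b),v\rangle$. Therefore
$$D(s+w)-\zeta/w\le\langle\ell_i(b),v\rangle\le D(s)+\zeta/w.$$
The maximum in the lemma is thus at most $D(s)-D(s+w)+2\zeta/w$. The mean of this bound is
$$\frac1\rho\Bigl(\int_0^wD-\int_\rho^{\rho+w}D\Bigr)+\frac{2\zeta}w\le\frac{2w}\rho+\frac{2\zeta}w=4\sqrt{\zeta/\rho}.\qquad∎$$

### Proof of Lemma 5

**Setup.** Split $\mathbb R^m$ into $n$ blocks of size $d+1$. Let $z_i(y)$ have $(y,1)$ in block $i$ and zeros elsewhere. Let $g(x)$ have $(-\hat\ell_i(x),\langle\hat\ell_i(x),x_i\rangle)$ in each block $i$. Then $\|z_i(y)\|_1\le2$, $\|g(x)\|_\infty\le G$, and
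$$\langle g(x),z_i(y)\rangle=\langle\hat\ell_i(x),x_i-y\rangle. \tag{7}$$
For the analysis of part 4, define the sublinear function $h(b)=\max_i\max_{y\in Y_i}\langle b,z_i(y)\rangle$.

A *row* is a vector $b=g(\nu)+e$, stored together with a nonzero measure $\nu$ on evaluated profiles, where $\|e\|_\infty\le\tau|\nu|$. Its *mass* is $|\nu|$. Nontrivial nonnegative combinations of rows are rows.

To *query a row* $b$, submit $\nu/|\nu|$ for each player and obtain answers $a_i$. Return the point $z=z_i(a_i)$ that maximizes $\langle b,z\rangle$. Under the assumption of part 4, equation (7) gives
$$h(b)\le\langle b,z\rangle+3\tau|\nu|. \tag{8}$$

The procedure maintains a nonsingular matrix $B$ with rows $b_1,\dots,b_m$. Let $\bar b$ be their average, with measure $\bar\nu$. Under the assumption of part 4, we maintain the invariant
$$h(\bar b)\le1. \tag{9}$$

**Start and stop.** Let $g_0$ be the value of $g$ at the start profile. Let $\varsigma\in\{\pm1\}$ be the sign of the sum of its coordinates, chosen arbitrarily if the sum is zero. With $\mathbf e_j$ the unit vectors, set
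$$b_j=(g_0+\varsigma\tau\mathbf e_j)/(4G),$$
a row of mass $1/(4G)$. Then (9) holds, and the matrix determinant lemma gives $|\det B|\ge(\tau/(4G))^m$.

The procedure stops as soon as $|\bar\nu|\ge1/\beta$, and outputs $\mu=\bar\nu/|\bar\nu|$. By (9), $h(g(\mu))\le\beta+2\tau\le2\beta$, as required. Before it stops, every $b_j$ has mass at most $m/\beta$.

**An iteration.** Put $\gamma=1/(24m^2)$, so that $3\tau m/\beta\le\gamma$. Run Lemma 1 with accuracy $\gamma$ on the probability simplex in $\mathbb R^m$. At the proposal $w_t$, query the row $B^\top w_t$ to obtain $z^t$, and supply $F_t=Bz^t$. There are two cases. Both use $\log(1+s)\ge s-s^2$ for $s\ge-1/2$.

*Case 1: some proposal $w=w_t$ has $\langle w,Bz^t\rangle\le1-2\gamma$.* Under the assumption of part 4, (8) gives $h(B^\top w)\le1-\gamma$. With $\sigma=\gamma/(2m)$, multiply each row $b_j$ by
$$\frac{1-\sigma+\sigma mw_j}{1-\sigma\gamma}.$$
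The new average is $((1-\sigma)\bar b+\sigma B^\top w)/(1-\sigma\gamma)$, so (9) is preserved. The increase in $\log|\det B|$ is at least
$$m\sigma\gamma-\sigma^2\sum_j(mw_j-1)^2\ge m\sigma\gamma-m^2\sigma^2=\gamma^2/4.$$

*Case 2: no proposal has this property.* Let $\bar z=\sum_t\lambda_tz^t$ and $u=B\bar z$. By the certificate, every coordinate of $u$ is at least $1-3\gamma$. If $\langle\bar b,\bar z\rangle>1$, the procedure fails. This cannot happen when (9) holds. Otherwise the coordinates of $u$ have mean at most one, so
$$\|u-\mathbf 1\|_1\le6\gamma m=1/(4m).$$

Grouping terms by player, write $\bar z=\sum_i\pi_iz_i(x_i)$. Here $x_i$ is a convex combination of answers, or the start strategy if $\pi_i=0$. Evaluate the profile $x$. By (7), $\langle g(x),\bar z\rangle=0$. If $g(x)=0$, output $\mathbb 1_x$, which meets the guarantee.

Otherwise write $c\,g(x)=\sum_k\alpha_kb_k$, with $c>0$ and $\|\alpha\|_\infty=1$. Since $\langle\alpha,u\rangle=0$, we have $|\sum_k\alpha_k|\le1/(4m)$. Let $\alpha_j$ be the largest coordinate. Some coordinate equals $1$ or $-1$, so $\alpha_j\ge1/(2m)$.

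With $\sigma=1/(8m^2)$, replace every $b_k$ by $(1-\sigma\alpha_k)b_k$, and then add $\sigma c\,g(x)$ to row $j$. The new vectors are rows and $\bar b$ is unchanged, so (9) is preserved. The matrix $B$ is multiplied on the left by
$$\mathrm{diag}(\mathbf 1-\sigma\alpha)+\sigma\mathbf e_j\alpha^\top,$$
whose determinant is $\prod_{k\ne j}(1-\sigma\alpha_k)$. Thus $\log|\det B|$ increases by at least
$$\sigma\Bigl(\alpha_j-\sum_k\alpha_k\Bigr)-m\sigma^2\ge\frac1{64m^3}.$$

**Termination.** Neither determinant estimate uses the assumption of part 4. While the procedure runs, the entries of $B$ are at most $2Gm/\beta$ in absolute value, so $|\det B|\le(2Gm^2/\beta)^m$. There are therefore $O(m^5\log(Gm/\tau))$ iterations, each of polynomial cost. ∎

## B Algorithm and Self-Play Proofs

### Proof of Lemma 6

Each new anchor doubles its player's $\det\Sigma$, and $\|u_j\|_2\le2$. As long as $k\le Q$, Lemma 2 gives $2^k\le(1+4Q^7)^d$, and hence $k\le8d\Lambda$. Since $8d\Lambda<Q$, this bound always holds. So an epoch starts Step 2 at most $8nd\Lambda+1$ times, and hypotheses have dimension $O(nd^2\Lambda)$.

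By (2), $|\phi_j^\Theta(x)|\le16K/\eta$ on the box of hypotheses, and $\|\Sigma^{-1}u_j\|_2\le2/r^2$. We may therefore take $G=Q^{45}$ in Lemma 5. Its condition $\tau\le\beta/(72m^3)$ holds for large $C$.

All norms, inverse radii and inverse accuracies used in the epochs are at most $Q^{O(1)}$, with exponents independent of $C$. By Lemmas 1, 3 and 5, there is an absolute constant $A$ such that the numbers of queries and recorded profiles are at most $A(nd\Lambda)^A$. This is at most $Q$ when $C$ is large enough.

Every submitted measure is supported on the record, so each query has polynomial size. The polytope $\mathcal C$ has polynomially many variables and constraints, and contains a cube of radius $\delta/6$. Step 4 therefore also has polynomial cost. ∎

In particular, each perturbation has mass at most $\rho Q=Q^{-2}$. Anchor measures have mass at most 2, and all submitted measures have mass in $[1,3]$.

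### Proof of Lemma 7

The true losses satisfy (1), so it remains to check (4).

Apply Lemma 4 with $\zeta=3\eta$ to each perturbed query, conditionally on the preceding history. By Markov's inequality, for a given $b\in H$, the maximum in that lemma exceeds $\kappa$ with probability at most
$$4\sqrt{3\eta/\rho}\,/\kappa\le7Q^{-3}.$$
There are at most $Q^2$ pairs of a query and a profile $b$. With probability at least $1-7/Q\ge1-p$, none of these maxima exceeds $\kappa$.

For an anchor $(q_j,v_j)$, any answer to $q_j+\eta\mathbb 1_x$ is $(\delta+2\eta)$-optimal for $q_j$. That answer and $v_j$ are thus both $\zeta$-optimal for $q_j$, whichever profile $x$ was chosen. This gives (4). ∎

### Proof of Lemma 8

Fix an execution and $L\in\mathcal C$.

**Some epoch is stable.** Call an epoch *stable* if, for every player $i$ and every profile $x$ evaluated in it, the list $(L_i(b))_{b\in H}$ covers $L_i(x)$. Consider
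$$\prod_i\det\Bigl(r^2I+\sum_{b\in H}L_i(b)L_i(b)^\top\Bigr).$$
By Lemma 2, this product never decreases, and it at least doubles after an unstable epoch. Its total growth is by a factor of at most $(1+Qd/r^2)^{nd}\le Q^{9nd}$. So at most $9nd\Lambda$ epochs are unstable.

Fix a stable epoch and consider its last, uninterrupted run of Step 2. In that run, all answers to perturbed queries are anchored. By convexity, so are the strategies in all evaluated profiles. Let $\Theta^*$ assign $L_i(q_j)$ to each anchor of each player $i$. It lies in the box of hypotheses.

**The surrogate losses are accurate at $\Theta^*$.** Fix a player, omit her index, and let $x$ be evaluated in this run. For the $j$th application of Lemma 3, the left side of (6) equals
$$\eta\bigl(\langle L(x),a_j'-a_j\rangle-\phi_j^{\Theta^*}(x)\bigr).$$
Hence
$$|\phi_j^{\Theta^*}(x)-\langle L(x),a_j'-a_j\rangle|\le22/(K\eta)=22Q^{-3}.$$

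By stability and Lemma 2, $L(x)=\sum_{b\in H}c_bL(b)+e$, with $|c_b|\le1$ and $\|e\|_2\le r$. Together with (4), this bounds both $|\langle L(x),a_j-v_0\rangle|$ and $|\langle L(x),a_j'-v_j\rangle|$ by $Q\kappa+2r=3Q^{-3}$. Therefore
$$|\phi_j^{\Theta^*}(x)-\langle L(x),u_j\rangle|\le28Q^{-3}.$$

Now let $y$ be anchored, and write $y-v_0=\sum_jc_ju_j+e'$ as in Lemma 2. By (2),
$$\langle\hat\ell^{\Theta^*}(x),y-v_0\rangle=\sum_jc_j\phi_j^{\Theta^*}(x).$$
This differs from $\langle L(x),y-v_0\rangle$ by at most $28kQ^{-3}+r\sqrt d\le29Q^{-2}$. So for all anchored $y,y'$,
$$|\langle\hat\ell^{\Theta^*}(x)-L(x),y-y'\rangle|\le58Q^{-2}. \tag{10}$$
By averaging, (10) also holds with $x$ replaced by any distribution on profiles evaluated in this run.

**Some trial gives a good candidate.** The certificate from Step 2, evaluated at $\Theta^*$, shows that some trial $t$ has
$$f_t(\Theta^*)\le f_t(\Theta_t)+\tau/4. \tag{11}$$

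Suppose this trial is a refutation, with data $i,q,a,y$. Then (11) gives $f_t(\Theta^*)<-3/(4Q)$. On the other hand, consistency for the submitted measure and the bound on the perturbation give
$$\langle L_i(q),y-a\rangle\ge-\delta-2Q^{-2}.$$
By (10), $f_t(\Theta^*)\ge-61Q^{-2}$. This is a contradiction for $Q\ge128$.

So the trial is not a refutation. By (10), (11) and (3), its candidate satisfies
$$R(L)\le f_t(\Theta^*)+58nQ^{-2}\le2n\beta+\tau/4+58nQ^{-2}\le3n\beta.\qquad∎$$

### Proof of Theorem 3

Lemma 6 bounds the cost. All queries and the output are supported on the record, which consists of discovered profiles.

In Step 4, let $(\mu_t,y_{t,1},\dots,y_{t,n})$ be the candidate picked at the $t$th proposal, and let $R_t$ be its function. By Lemma 8, such a candidate exists, and $R_t$ is at most $3n\beta$ at that proposal. The certificate gives
$$\sum_t\lambda_tR_t(L)\le3n\beta+\beta\qquad\text{for all }L\in\mathcal C.$$

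Assume the event of Lemma 7 and fix a player $i$. Let $L_i$ be her true table, and let $L_j=0$ for $j\ne i$. This point belongs to $\mathcal C$, because $\mathcal C$ is a product and each factor contains zero. Hence
$$\sum_t\lambda_t\,\mathbb E_{\mu_t}\langle\ell_i(x),x_i-y_{t,i}\rangle\le3n\beta+\beta.$$

Each $y_{t,i}$ answered a perturbed query at $\mu_t$. So for every $y\in\mathcal X_i$,
$$\langle\ell_i(\mu_t),y_{t,i}-y\rangle\le\delta+2Q^{-2}\le\beta.$$
Adding the two bounds, the gain from deviating to $y$ under $\sum_t\lambda_t\mu_t$ is at most $3n\beta+2\beta\le\epsilon$. ∎

### Proof of Corollary 1

The first round reveals a start profile. In stage $s=1,2,\dots$, all players simulate Algorithm 1 with accuracy $2^{-s}$ and failure probability $p2^{-s}$. Each query takes one round, in which the queried player plays her answer and the others play their start strategies. This takes $\mathrm{poly}(n,d,s,\log(1/p))$ rounds, each contributing at most 2 to any regret.

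Let $\mu$ be the output, and let $S$ be its support size, which obeys the same bound. The players next play $2^s$ rounds from its support. In the $t$th of these rounds they play a profile maximizing $t\mu(x)-N_{t-1}(x)$, where $N$ counts plays within this block. Ties are broken by a common rule.

The quantities being maximized sum to one, so the maximum is positive. By induction, $N_t(x)\le t\mu(x)+1$ for all $x$. It follows that $\sum_x|N_t(x)-t\mu(x)|\le2S$. If $\mu$ is a $2^{-s}$-CCE, every prefix of the block therefore contributes at most $1+4S$ to any regret.

All stages succeed with probability at least $1-p$. At most $1+\log_2T$ stages begin by round $T$. Summing over them proves both bounds. ∎

## C Lower Bound Proofs

We use the following query bound for fixed points. Anagnostides and Zheng (2026) start from the same result in their lower bound for information-value-free equilibria, which also uses an imitation game. On $\mathbb R^k$, write $a\cdot b=\frac1k\sum_ja_jb_j$ and $|a|^2=a\cdot a$.

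**Theorem 6** (Rubinstein, 2016). *There are constants $c_0\in(0,1)$ and $c_1>0$ with the following property. Consider maps $f:[0,1]^k\to[0,1]^k$ that are $c_1$-Lipschitz for $|\cdot|$. A randomized algorithm that finds $s$ with $|f(s)-s|^2\le c_0$, with probability at least $2/3$ for every such map, needs $2^{\Omega(k)}$ evaluations of $f$.*

### Proof of Theorem 4

**The game.** Given such a map $f$, define
$$g(s)=\frac{f(s)-s}{c_1+1},\qquad F(s)=s+g(s),\qquad\nu=\frac{c_0}{2(c_1+1)^2}.$$
Then $g$ is 1-Lipschitz and $F$ maps the cube to itself. Let $\Gamma$ be a finite grid in the cube such that every point of the cube is at squared distance less than $\nu$ from $\Gamma$.

Each of three players either chooses a point of $\Gamma$ or opts out. If anyone opts out, all losses are zero. Otherwise, a player who chooses $s$ against opponents choosing $s'$ and $s''$ loses
$$\tfrac18\bigl[(F(s')-s)\cdot(F(s'')-s)-\nu\bigr]. \tag{12}$$

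Represent opting out by $0$, and represent $s$ by
$$e(s)=\tfrac14\bigl(1,\;s/k,\;F(s)/k,\;|s|^2\bigr)\in\mathbb R^{2k+2}.$$
Let $\mathcal X_i$ be the convex hull of these points. Expression (12) is a trilinear form in $e(s),e(s'),e(s'')$, and this form does not depend on $f$. It has the loss vector
$$\tfrac12\bigl(F(s')\cdot F(s'')-\nu,\;-F(s')-F(s''),\;0,\;1\bigr).$$
So this is a normalized polyhedral game of dimension $d=2k+2$. Odd dimensions are obtained by padding. All players start at $e(s_0)$ for a fixed $s_0\in\Gamma$.

**Simulating the oracle.** Suppose that no answer so far has opted out. Under an independent belief, let $a$ and $b$ be the two opponents' means of $F$. They lie in the cube and can be read from the query. Eight times the expected loss of $s$ is
$$(a-s)\cdot(b-s)-\nu=\Bigl|s-\frac{a+b}2\Bigr|^2-\frac{|a-b|^2}4-\nu.$$
A grid point nearest to $(a+b)/2$ minimizes this expression and makes it negative. So opting out is not a best response, and the oracle can return $e(s)$ using one evaluation of $f$. By induction, no answer ever opts out. Loss vectors at discovered profiles need no further evaluations.

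**Extracting a fixed point.** For $s_1,s_2,s_3\in\Gamma$, put $g_i=g(s_i)$. In the next sum, $j$ and $l$ denote the two indices other than $i$. On expanding, the terms that mix an $s$ with a $g$ cancel, which leaves
$$\sum_i(s_j-s_i+g_j)\cdot(s_l-s_i+g_l)=\sum_i|g_i|^2+\frac12\sum_{i<j}\bigl(|s_i-s_j|^2-|g_i-g_j|^2\bigr).$$
Since $g$ is 1-Lipschitz, the right side is at least $\sum_i|g_i|^2$. The three losses therefore sum to at least $(\sum_i|g_i|^2-3\nu)/8$.

Take $\epsilon=\nu/8$. In an $\epsilon$-CCE each player's expected loss is at most $\epsilon$, because she can opt out. By multilinearity, the output has the same expected losses as a distribution on triples of grid points that are $s_0$ or were returned by the oracle. Under this distribution, $\mathbb E\sum_i|g(s_i)|^2\le6\nu$.

So one of these grid points has $|g(s)|^2\le2\nu$, that is, $|f(s)-s|^2\le c_0$. An algorithm making $N$ queries thus solves the problem of Theorem 6 with $N+1$ evaluations. Hence $N=2^{\Omega(d)}$. ∎

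### Proof of Theorem 5

Let $A$ be the rotation of the plane by $2\pi/M$, and let $v_j=A^j(1/2,0)^\top$. Both strategy sets are the regular polygon with vertices $v_0,\dots,v_{M-1}$. Set $\ell_1(x)=-Ax_2$ and $\ell_2(x)=-Ax_1$, and start at $(v_0,v_0)$.

We claim that after $N\le M/6$ queries, all discovered strategies lie in the convex hull of $v_0,\dots,v_N$. Suppose this holds for some $N<M/6$. The opponent's mean strategy under any belief is then a nonzero vector with angle in $[0,2\pi N/M]$. The optimal vertices are those closest in angle to its rotation by $A$, so they are among $v_1,\dots,v_{N+1}$. The claim follows by induction.

These vertices span an angle of at most $\pi/3$. Every discovered profile therefore has $\langle x_1,x_2\rangle\ge1/8$.

The map $A$ is a linear deviation for each player. Since $A+A^\top=2\cos(2\pi/M)I$, the two gains from it sum to
$$\sum_{i=1}^2\langle\ell_i(x),x_i-Ax_i\rangle=4\sin^2(\pi/M)\,\langle x_1,x_2\rangle\ge\frac2{M^2}.$$
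Under any output distribution, one of the players thus gains at least $1/M^2$. ∎
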